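\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Best-Calibrated Way to Smooth a Structured Prediction Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structural hinge loss is smoothed to speed up training, and the smoother is usually chosen for its computational cost. We ask which smoother is best for prediction. If the smoothed loss must stay within $\eta$ of the structural hinge loss, how small must its excess risk be to guarantee an excess task risk of $\eps$? For the Hamming loss on $p$ components over a fixed alphabet, the best threshold over all permutation-invariant smoothers and all decoders is of order $\eta^2\eps^2/p^5$. This holds from exponentially small $\eta$ up to $\eta$ of order $p^2$. The optimum is attained by mixing two log-sum-exp functions, one cold and one hot, and predicting from the stationary distribution of a Markov chain that iterates smoothed inference. This smoother is consistent for every task loss, costs two calls to the exp oracle, and keeps the optimization guarantees of entropy smoothing. For the same $\eta$, entropy smoothing is exponentially worse, while $\ell_2^2$ and top-$K$ smoothing are inconsistent under every decoder.
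\end{abstract}

\section{Introduction}

A structural support vector machine \citep{taskar,tsochantaridis} is trained by solving
\begin{equation}\label{eq:main}
\min_{w\in\R^d}\Big[F(w):=\frac1n\sum_{i=1}^n f^{(i)}(w)+\frac\lambda2\|w\|_2^2\Big],
\end{equation}
where the structural hinge loss $f^{(i)}$ is a maximum over a large set of outputs. \citet{pillutla} replace this maximum by a smooth approximation, which opens the problem to accelerated incremental algorithms. They consider the entropy smoother, the $\ell_2^2$ smoother and its top-$K$ truncation, and compare them by inference cost and rate of convergence.

Smoothing also changes what is learned. The structural hinge loss is inconsistent for most task losses: minimizing its risk need not minimize the task risk. A perturbation of size $\eta$ preserves the objective~\eqref{eq:main}, and any bound stated in terms of it, up to $\eta$. It is therefore natural to ask whether the perturbation that is already made for speed can also restore consistency, and which smoother does so best. We answer this question through the calibration function, which gives the excess surrogate risk needed to certify an excess task risk of $\eps$.

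\begin{description}
\item[Two-Temperature Smoothing.] For any task loss with values in $[0,L]$ on $m$ outputs, we give a smoother with error $\eta$ whose calibration function is at least $\eta^2\eps^2/(80L^3\log^2m)$. Training costs the same as with the entropy smoother, up to a constant factor. For the Hamming loss, decoding takes polynomial time in tree structured models.

\item[Limits of Smoothing.] For the Hamming loss, no permutation-invariant smoother improves this by more than a constant factor, whatever the decoder. The bound matches in $\eta$, $\eps$ and $p$ simultaneously, and requires neither differentiability nor tractability of the smoother. The three standard smoothers fall far short of it.
\end{description}

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:setting} relates calibration to a Markov chain on the outputs. Sec.~\ref{sec:two} analyzes two-temperature smoothing. Sec.~\ref{sec:limits} proves that it is optimal.

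\subsection{Related Work}\label{sec:related}

\begin{table}[t]
\centering
\caption{\small Calibration function under the best decoder, for the Hamming loss on $p$ components over a fixed alphabet and smoothing error $\eta$. Larger is better, and zero means inconsistent. Constant factors are omitted, $c>0$ is a constant, and $\eta,\eps$ range as in Thm.~\ref{thm:lower}.}\label{tab:summary}
\medskip
\begin{tabular}{lcl}
\toprule
\textbf{Smoother} & \textbf{Calibration function} & \textbf{Result}\\
\midrule
None, $\ell_2^2$, or top-$K$ & $0$ & Prop.~\ref{prop:standard}\\
Entropy & $\le(\eta/p)\,e^{-cp^2/\eta}$ & Prop.~\ref{prop:standard}\\
Two temperatures & $\ge\eta^2\eps^2/p^5$ & Thm.~\ref{thm:upper}\\
Any permutation-invariant smoother & $\le\eta^2\eps^2/p^5$ & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Smoothing the Maximum}
Table~\ref{tab:summary} compares the smoothers studied here. The framework is that of \citet{nesterov}, applied to inference by \citet{pillutla}. Entropy smoothing gives the softmax-margin loss of \citet{gimpel}. \citet{epasto} study optimal trade-offs between the approximation error and the regularity of soft maxima. Our criterion is statistical.

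\paragraph{Consistency of Max-Margin Losses}
The multiclass hinge loss is inconsistent without a dominant label \citep{liu}. \citet{nowak22} show that its structured version is consistent only for very special task losses; see also \citet{fei}. The former express the optimal hinge risk as a transport problem between the label distribution and itself, and Lemma~\ref{lem:cert} below is weak duality for a smoothed version of that problem. \citet{mao} prove negative results for several common structured surrogates under argmax decoding. \citet{shi} mix the hinge and log losses and obtain consistency under a condition on the label distribution. Their mixture is the closest precedent that we know for ours, which needs no such condition.

\paragraph{Calibration Functions}
\citet{osokin} point out that, in structured prediction, an exponentially small calibration function is of little use. Polynomial ones are known for conditional random fields and quadratic surrogates \citep{nowak19}. Linear regret bounds are known for max-min margin losses \citep{nowak20} and for certain smooth losses \citep{cao,mohri}. \citet{khurana} give qualitative criteria for differentiable surrogates. None of these works requires the surrogate to approximate the structural hinge loss.

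\paragraph{The Statistical Cost of Smoothing}
\citet{mahdavi} study how smoothing weakens the regret bound of the binary hinge loss, which is already consistent. Here the effect is reversed, since calibration vanishes without smoothing. \citet{frongillo} prove square-root regret lower bounds for surrogates that are locally smooth and strongly convex. Thm.~\ref{thm:lower} needs neither assumption, and it also determines the dependence on $\eta$ and $p$.

\subsection{Notation}
The output set $\Y$ has $m\ge2$ elements, and $\Delta$ is the probability simplex over $\Y$. Distributions are row vectors, and $q(U)$ is the mass of a set $U$. The row of a Markov kernel $P$ at $y$ is $P_y$. We write $\TV(q,q')=\frac12\|q-q'\|_1$ and $\lse_\tau(z)=\tau\log\sum_ye^{z_y/\tau}$. The task loss $\ell(y,\hat y)\in[0,L]$ is the cost of predicting $\hat y$ when the truth is $y$, and $\ell_y=\ell(y,\cdot)\in\R^\Y$.

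\section{Smoothing and Calibration}\label{sec:setting}

We fix an input $x$ and collect the scores $\phi(x,y;w)$ of all outputs in a vector $v\in\R^\Y$. The structural hinge loss at the true output $y$ is then $\max(v+\ell_y)-v_y$.

\subsection{Smoothers}

\begin{definition}
A \emph{smoother with error $\eta$} is a lower semicontinuous convex function $\Omega:\Delta\to[-\eta,0]$. It defines the smoothed maximum and the smoothed loss
\begin{equation}\label{eq:h}
h(z)=\max_{u\in\Delta}\{\langle u,z\rangle-\Omega(u)\},\qquad S(v,y)=h(v+\ell_y)-v_y .
\end{equation}
The smoother is \emph{symmetric} if it is invariant under permutations of the coordinates.
\end{definition}

By conjugacy, these functions $h$ are exactly the convex functions with $\max z\le h(z)\le\max z+\eta$. Thus $S$ exceeds the structural hinge loss by at most $\eta$. In the notation of \citet{pillutla}, $\Omega=\mu\omega$ and $\eta=\mu D_\omega$. Their three smoothers are symmetric:
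\begin{itemize}
\item The entropy smoother has $h=\lse_\mu$ and error $\mu\log m$. The value and gradient of its loss form the \emph{exp oracle}.
\item The $\ell_2^2$ smoother has $\Omega(u)=\frac\mu2(\|u\|_2^2-1)$ and error $\mu/2$.
\item The top-$K$ smoother has $h=\max_{|I|=K}h_I$, where $h_I$ is the $\ell_2^2$-smoothed maximum of the coordinates in $I$. This function is convex and has error $\mu/2$. For $K=1$ it is the plain maximum.
\end{itemize}

\subsection{Calibration Function}
Let $q\in\Delta$ be the conditional distribution of the output, and put $S(v,q)=\sum_yq_yS(v,y)$ and $\ell(q,\hat y)=\sum_yq_y\ell(y,\hat y)$. The surrogate regret and the task regret are
\[
\delta S(v,q)=S(v,q)-\inf_{v'\in\R^\Y}S(v',q),\qquad
\delta\ell(\hat y,q)=\ell(q,\hat y)-\min_{y'\in\Y}\ell(q,y').
\]
A \emph{decoder} is a map $\dec:\R^\Y\to\Y$. It may be randomized, in which case we take the expectation of its task regret.

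\begin{definition}
The calibration function of a smoother under its best decoder is
\[
\zeta_\Omega(\eps)=\sup_{\dec}\ \inf\big\{\delta S(v,q)\,:\,v\in\R^\Y,\ q\in\Delta,\ \delta\ell(\dec(v),q)\ge\eps\big\}.
\]
\end{definition}

If $\zeta_\Omega(\eps)=0$ for some $\eps>0$, then no positive accuracy on the surrogate risk guarantees task regret below $\eps$.

\subsection{The Inference Chain}
When $h$ is differentiable, the rows $\nabla h(v+\ell_y)$ form a Markov kernel $P$ on $\Y$. We call it the \emph{inference chain} of $v$. It treats its current state as the true output and draws the next state by smoothed loss augmented inference. The gradient of $S(\cdot,q)$ at $v$ is $qP-q$, so $v$ is optimal for $q$ exactly when $q$ is stationary for $P$.

The next lemma is a robust form of this fact. It uses scores defined only on a non-empty set $\C\subseteq\Y$. For $z\in\R^\C$, define $h(z)$ by restricting~\eqref{eq:h} to distributions $u$ supported on $\C$, and let
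\[
\gap(u,z)=h(z)+\Omega(u)-\langle u,z\rangle\ge0 .
\]
An \emph{extension} of $v\in\R^\C$ is a sequence $v^{(j)}\in\R^\Y$ that equals $v$ on $\C$ and tends to $-\infty$ elsewhere. In the expression $v+\ell_y$, the vector $\ell_y$ is restricted to $\C$.

\begin{lemma}\label{lem:cert}
Let $Q$ be a Markov kernel on $\C$ with stationary distribution $q$. For every $v\in\R^\C$ and every extension of $v$,
\[
\limsup_{j\to\infty}\delta S(v^{(j)},q)\le\sum_{y\in\C}q_y\gap(Q_y,v+\ell_y).
\]
\end{lemma}
\begin{proof}
For $v'\in\R^\Y$, take $u=Q_y$ in~\eqref{eq:h}. Since $qQ=q$, the terms containing $v'$ cancel, and
\[
S(v',q)\ge\sum_yq_y\big[\langle Q_y,\ell_y\rangle-\Omega(Q_y)\big]
=\sum_yq_y\big[\langle Q_y,v+\ell_y\rangle-\Omega(Q_y)-v_y\big].
\]
It remains to check that $\limsup_jh(v^{(j)}+\ell_y)\le h(v+\ell_y)$. As $\Omega$ is bounded, the maximizers in~\eqref{eq:h} put vanishing mass outside $\C$, and that mass eventually contributes a non-positive amount. The claim follows by passing to a convergent subsequence and using lower semicontinuity.
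\end{proof}

\section{Two-Temperature Smoothing}\label{sec:two}

Lemma~\ref{lem:cert} shows that scores say little about $q$ when their inference chain is nearly reducible. The standard smoothers almost never move to an output whose augmented score is far below the maximum, so their chains can be trapped. We prevent this by running a small fraction of the steps at a high temperature.

\subsection{Definition and Guarantee}
For $0<\mu\le L$, let
\begin{equation}\label{eq:two}
h=(1-\theta)\lse_\mu+\theta\lse_L,\qquad\theta=\mu/L .
\end{equation}
Each term contributes at most $\mu\log m$ to the error, so this is a symmetric smoother with error $\eta=2\mu\log m$. Its inference chain has positive entries and hence a unique stationary distribution $\pi_v$. The \emph{stationary decoder} predicts
\begin{equation}\label{eq:dec}
\dec(v)\in\argmin_{\hat y\in\Y}\ell(\pi_v,\hat y).
\end{equation}

\begin{theorem}\label{thm:upper}
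Let $\ell$ be any task loss with values in $[0,L]$, and consider the smoother~\eqref{eq:two} with the decoder~\eqref{eq:dec}. For all $v\in\R^\Y$ and $q\in\Delta$,
\[
\delta S(v,q)\ \ge\ \frac{\mu^2}{5L}\TV(q,\pi_v)^2\ \ge\ \frac{\mu^2}{20L^3}\,\delta\ell(\dec(v),q)^2 .
\]
In particular, $\zeta_\Omega(\eps)\ge\eta^2\eps^2/(80L^3\log^2m)$.
\end{theorem}

\subsection{Calibration Analysis}
Fix $v$, and let $P^{\rm c}$ and $P^{\rm h}$ be the inference chains of $\lse_\mu$ and $\lse_L$. The chain of~\eqref{eq:two} is $P=(1-\theta)P^{\rm c}+\theta P^{\rm h}$. We first show that the surrogate regret dominates the rate function of \citet{dv} for $P$.

\begin{lemma}\label{lem:dv}
For every $f:\Y\to(0,\infty)$, we have $\delta S(v,q)\ge\mu\sum_yq_y\log\big(f(y)/Pf(y)\big)$.
\end{lemma}
\begin{proof}
Let $z=v+\ell_y$. Then
\begin{align*}
h(z+\mu\log f)-h(z)&=(1-\theta)\mu\log P^{\rm c}f(y)+\theta L\log P^{\rm h}(f^\theta)(y)\\
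&\le(1-\theta)\mu\log P^{\rm c}f(y)+\theta\mu\log P^{\rm h}f(y)\ \le\ \mu\log Pf(y).
\end{align*}
The first inequality uses the concavity of $t\mapsto t^\theta$ and $\theta L=\mu$. The second uses the concavity of the logarithm. Now apply $\delta S(v,q)\ge S(v,q)-S(v+\mu\log f,q)$.
\end{proof}

The rest combines a classical telescoping argument for this rate function with Doeblin's minorization condition.

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Apply Lemma~\ref{lem:dv} to $f,Pf,\dots,P^{j-1}f$ and add the results. By Jensen's inequality,
\[
j\,\delta S(v,q)\ge\mu\sum_yq_y\log\frac{f(y)}{P^jf(y)}\ge\mu\Big[\sum_yq_y\log f(y)-\log(qP^jf)\Big].
\]
The supremum of the bracket over $f$ is $\KL(q\,\|\,qP^j)$. By Pinsker's inequality, this is at least $2\TV(q,qP^j)^2$.

Let $\nu$ be the distribution proportional to $e^{v/L}$. Since $0\le\ell\le L$, every row of $P^{\rm h}$ dominates $\nu/e$. Every row of $P$ therefore dominates $\theta\nu/e$, and $P$ contracts total variation by the factor $1-\theta/e$. Choose $j=\lceil e/\theta\rceil\le(e+1)/\theta$. Then $\TV(qP^j,\pi_v)\le\TV(q,\pi_v)/e$, and the triangle inequality gives
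\[
\delta S(v,q)\ge\frac{2(1-1/e)^2}{e+1}\,\mu\theta\TV(q,\pi_v)^2\ge\frac{\mu^2}{5L}\TV(q,\pi_v)^2 .
\]
Finally, $|\ell(q,\hat y)-\ell(\pi_v,\hat y)|\le L\TV(q,\pi_v)$ for every $\hat y$, so $\delta\ell(\dec(v),q)\le2L\TV(q,\pi_v)$.
\end{proof}

\subsection{Training and Decoding}
We return to Problem~\eqref{eq:main}, with $\lambda>0$, i.i.d.\ examples and linear scores $\phi(x,y;w)=\langle w,\Phi(x,y)\rangle$. Suppose that $\|\Phi(x,y)-\Phi(x,y')\|_2\le R$ throughout. Let $\mathcal E_S(w)$ and $\mathcal E_\ell(w)$ be the averages over $x$ of the surrogate regret and of the task regret of~\eqref{eq:dec}. The next two propositions are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:train}
Let $\widehat w$ minimize~\eqref{eq:main} after each loss has been smoothed by~\eqref{eq:two}.
\begin{enumerate}
\item[(i)] Each smoothed loss is convex and $R^2/\mu$-smooth in $w$. Its gradient takes two calls to the exp oracle.
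\item[(ii)] The original objective satisfies $F(\widehat w)\le\min F+2\mu\log m$.
\item[(iii)] In expectation over the sample,
\[
\big(\E\,\mathcal E_\ell(\widehat w)\big)^2\le\frac{20L^3}{\mu^2}\Big(\inf_w\Big\{\mathcal E_S(w)+\frac\lambda2\|w\|_2^2\Big\}+\frac{4R^2}{\lambda n}\Big).
\]
\end{enumerate}
\end{proposition}

The smoothness constant is that of the entropy smoother, and the error is at most doubled. The guarantees of Casimir-SVRG with constant smoothing \citep[Sec.~5.3]{pillutla} therefore carry over, up to a constant factor. A single weight vector is thus nearly optimal for the structural support vector machine and obeys an excess risk bound. As usual for such bounds, the infimum in (iii) includes the approximation error of the model.

The stationary distribution need not be computed exactly.

\begin{proposition}\label{prop:decode}
Let $0<\eps\le L$. Run $\lceil8L^2\eps^{-2}\log m\rceil$ independent copies of the inference chain of~\eqref{eq:two} from a fixed output, each for $\lceil(eL/\mu)\log(4L/\eps)\rceil$ steps. If $\tilde y$ minimizes the average task loss against the final states, then $\E\,\delta\ell(\tilde y,q)\le2L\TV(q,\pi_v)+\eps$ for every $q$.
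\end{proposition}

When the augmented score decomposes over a tree, one step of the chain is a sum-product pass followed by backward sampling. For the Hamming loss, $\tilde y$ is a componentwise vote.

\section{Limits of Smoothing}\label{sec:limits}

In this section, $\Y=\Sigma^p$ with $|\Sigma|\ge2$, the task loss is the Hamming loss, and $s=\lfloor p/22\rfloor\ge1$. We state the results, describe the hard scores, and then give the proofs. The constants have not been optimized.

\subsection{Results}

\begin{theorem}\label{thm:lower}
Suppose that $s^22^{-s/2}\le\eta\le s^2/192$ and $0<\eps\le s/20$. Every symmetric smoother $\Omega$ with error $\eta$ satisfies
\[
\zeta_\Omega(\eps)\le6\cdot10^7\,\frac{\eta^2\eps^2}{s^5}.
\]
\end{theorem}

Thm.~\ref{thm:upper} applies in this range with $L=p$ and $\mu=\eta/(2\log m)\le p$. Together, the two theorems answer our question.

\begin{corollary}
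In the setting of Thm.~\ref{thm:lower}, there is an absolute constant $C$ such that
\[
\frac{1}{80\log^2|\Sigma|}\cdot\frac{\eta^2\eps^2}{p^5}\ \le\ \sup_\Omega\zeta_\Omega(\eps)\ \le\ C\,\frac{\eta^2\eps^2}{p^5},
\]
where the supremum is over symmetric smoothers with error $\eta$. Two-temperature smoothing attains the left-hand side for all $\eps$ at once.
\end{corollary}

In particular, none of these smoothers has a linear regret bound, even if it is piecewise linear. The standard smoothers are much worse than the optimum.

\begin{proposition}\label{prop:standard}
Let $0<\eps\le s$.
\begin{enumerate}
\item[(i)] The entropy smoother has $\zeta_\Omega(\eps)\le3\mu e^{-2s/\mu}$.
\item[(ii)] The $\ell_2^2$ smoother has $\zeta_\Omega(\eps)=0$ if $\mu\le s2^{s+1}$.
\item[(iii)] The top-$K$ smoother has $\zeta_\Omega(\eps)=0$ if $K\le2^s$ or $\mu\le s2^{s+1}$.
\end{enumerate}
\end{proposition}

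\subsection{A Family of Hard Scores}\label{sec:hard}
We use five clusters of outputs, linked by inference along the path
\[
A'\ \text{---}\ A\ \text{---}\ G\ \text{---}\ B\ \text{---}\ B'.
\]
The middle cluster $G$ is a small \emph{gate}. A symmetric smoother cannot favor it over the many outputs that are tied with it. The two sides will therefore communicate rarely, and it will be cheap to change their balance.

\paragraph{Clusters}
Name two letters of $\Sigma$ as $+1$ and $-1$. Split the first $22s$ coordinates into eleven blocks of length $2s$, and set any remaining coordinates to $+1$. Let $c$ be the block with $s$ entries $+1$ followed by $s$ entries $-1$. On the first six blocks, the clusters read as follows, where a lone sign denotes a constant block.
\[
\begin{array}{c|ccc}
&\text{block 1}&\text{blocks 2, 3}&\text{blocks 4, 5, 6}\\\hline
A&+&+&+\\
A'&+&-&-\\
G&\pm c&\pm c&-\\
B&-&-&+\\
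B'&-&+&-
\end{array}
\]
A member of $G$ uses the same sign on blocks 1 to 3, and both signs are allowed.

Each cluster owns one of the last five blocks. Its members read $(x,-x)$ on that block, for some $x\in\{\pm1\}^s$, and $+$ on the other four. The vector $x$ ranges over a subcube of size $k$ for both $A$ and $B$, over a set of size $k'$ for both $A'$ and $B'$, and over a set of size $r/2$ for $G$. Thus
\[
|A|=|B|=k,\qquad|A'|=|B'|=k',\qquad|G|=r .
\]
Let $\C$ be the union of the clusters. The \emph{mirror map} $\sigma$ negates blocks 1 to 3, swaps the blocks owned by $A$ and $B$, and swaps those owned by $A'$ and $B'$. It is an isometry of $\C$ that exchanges $A$ with $B$, exchanges $A'$ with $B'$, and preserves $G$.

\paragraph{Scores}
For $t\ge0$, let $v^t\in\R^\C$ equal $s-t$ on $G$ and $0$ elsewhere. It is invariant under $\sigma$. Counting disagreements gives the following entries for $v^t+\ell_y$; the rows for $B$ and $B'$ follow by mirror symmetry.
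\begin{equation}\label{eq:table}
\begin{array}{c|ccccc|c}
&A&A'&G&B&B'&\text{preferred set}\\\hline
y\in A&\le2s&12s&12s-t&8s&10s&A'\cup G\\
y\in A'&12s&\le2s&6s-t&10s&8s&A\\
y\in G&11s&5s&\le9s-t&11s&5s&A\cup B
\end{array}
\end{equation}
Every entry outside the preferred set is at least $2s$ below the largest entry of its row. Since $A$ is indexed by a subcube, the rows of two members of $A$ differ only by a permutation of the entries within $A$.

\paragraph{Imbalance}
For a distribution $q$ on $\C$, let
\[
a=q(A)-q(B),\qquad a'=q(A')-q(B').
\]
If these are non-zero, no prediction suits both $q$ and its mirror image $\sigma q$.

\begin{lemma}\label{lem:mirror}
Let $\Omega$ be symmetric, and let $q$ be stationary for a kernel $Q$ on $\C$. Suppose that $\gap(Q_y,v^t+\ell_y)\le\beta$ for all $y\in\C$. Then $\zeta_\Omega(\eps)\le\beta$ whenever $\eps\le s(|a|+|a'|)$.
\end{lemma}
\begin{proof}
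The mirror image of $Q$ has stationary distribution $\sigma q$ and satisfies the same bound on the gaps. By Lemma~\ref{lem:cert}, along any extension of $v^t$, the surrogate regrets for $q$ and for $\sigma q$ both have limit superior at most $\beta$.

The Hamming regret is a sum of non-negative terms, one for each coordinate. On a coordinate $i$ of blocks 1 to 3, the probabilities of $+1$ and $-1$ are exchanged between $q$ and $\sigma q$. For any predicted letter, the two terms thus add up to at least $|\E_qy_i|$. On the two halves of block 1, this mean equals $a+a'\pm\gamma$, where $\gamma$ is the contribution of the gate. On block 2 it equals $a-a'\pm\gamma$. Hence, for every $\hat y$,
\[
\delta\ell(\hat y,q)+\delta\ell(\hat y,\sigma q)\ge2s\big(|a+a'|+|a-a'|\big)\ge2s\big(|a|+|a'|\big)\ge2\eps .
\]
At each term of the extension, any decoder therefore has regret at least $\eps$ for $q$ or for $\sigma q$.
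\end{proof}

The standard smoothers already fail without a gate.

\begin{proof}[Proof of Prop.~\ref{prop:standard}]
Take $r=0$ and $k=k'=2^s$. Let $Q_y$ be uniform on the preferred set of $y$. The uniform distribution on $A\cup A'$ is stationary and has $a=a'=1/2$. By Lemma~\ref{lem:mirror}, it suffices to bound $\gap(Q_y,z)$ for each row $z$ of~\eqref{eq:table}. Such a row has $k$ maximal entries, and $3k$ entries that are lower by at least $2s$.

For the entropy smoother, the gap is at most $\mu\log(1+3e^{-2s/\mu})$. For the $\ell_2^2$ smoother with $\mu\le2sk$, the projection of $z/\mu$ onto the simplex is $Q_y$, so the gap is zero. The same holds for the top-$K$ smoother if $K\ge k$ and $\mu\le2sk$. If $K\le k$, the uniform distribution on any $K$ maximal entries is a subgradient of $h$ at $z$. So is their average $Q_y$, and the gap is again zero.
\end{proof}

\subsection{Analysis of an Arbitrary Symmetric Smoother}
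We now prove Thm.~\ref{thm:lower}. The cluster sizes will be chosen to suit the smoother.

We may assume that $\Omega$ is strongly convex. Indeed, for $\gamma\in(0,1)$, the function $(1-\gamma)\Omega(u)+\gamma\eta(\|u\|_2^2-1)$ is a symmetric smoother with error $\eta$. Using it changes each surrogate regret by at most $2\gamma\eta$, and we can let $\gamma\to0$ at the end. The maximizer in~\eqref{eq:h} is then unique and continuous in $z$. By symmetry, it gives equal mass to equal entries.

For vectors defined on a subset of $\Y$, the value $h(z)$ depends only on the multiset of entries. It does not decrease when an entry is raised or a new entry is appended. Set
\[
\kappa=\frac{12\eta}{s},\qquad\xi=\frac{\kappa}{2s}=\frac{6\eta}{s^2},
\]
and let $\rho$ be the power of two with $1/(64\xi)<\rho\le1/(32\xi)$. The assumption on $\eta$ implies that $s\ge16$, $\xi\le1/32$ and $1\le\rho\le2^{\lfloor s/2\rfloor-1}$.

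\paragraph{Choice of $k$ and $r$}
Let $g(j)$ be the value of $h$ at a vector of $j$ zeros, that is,
\[
g(j)=\max\{-\Omega(u):u\text{ has at most }j\text{ non-zero entries}\}.
\]
This function is non-decreasing, with values in $[0,\eta]$. Among the $\lfloor s/6\rfloor\ge s/12$ numbers $k=2^{\lfloor s/2\rfloor}8^i$ with $0\le i<\lfloor s/6\rfloor$, one therefore satisfies
\begin{equation}\label{eq:k}
g(8k)-g(k)\le\kappa .
\end{equation}
Fix this $k$, noting that $8k\le2^s$. Set $r=k/\rho$, which is an even integer.

\paragraph{Choice of $k'$}
For $k\le j\le2k$, let $\Psi(j)$ be the value of $h$ at the first row of~\eqref{eq:table}, with the gate removed and with $|A'|=|B'|=j$. This row has at most $6k$ entries, of which at least $k$ equal its maximum $12s$. Hence $12s+g(k)\le\Psi(j)\le12s+g(8k)$. By~\eqref{eq:k}, one of the $\rho$ numbers $k'\in\{k,k+r,\dots,2k-r\}$ satisfies
\begin{equation}\label{eq:kprime}
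\Psi(k'+r)-\Psi(k')\le\kappa/\rho .
\end{equation}
Fix this $k'$. Then $|\C|\le6k$. Let $P^t$ be the inference chain of $v^t$ on $\C$. We first show that it rarely leaves the preferred sets.

\begin{claim}\label{claim:leak}
For all $t\ge0$ and $y\in\C$, the row $P^t_y$ puts mass at most $\xi$ outside the preferred set of $y$.
\end{claim}
\begin{proof}
Let $\alpha$ be this mass, and let $z^*$ be the largest entry of $z=v^t+\ell_y$. This entry occurs at least $k$ times, so
\[
z^*+g(k)\le h(z)=\langle P^t_y,z\rangle-\Omega(P^t_y)\le z^*-2s\alpha+g(8k).
\]
Now use~\eqref{eq:k}.
\end{proof}

For $y\in A$, define the gate mass and the crossing rate
\[
T(t)=P^t_y(G),\qquad M(t)=\tfrac12T(t)+P^t_y(B\cup B').
\]
Both are continuous in $t$ and independent of $y\in A$. The next claim changes the crossing rate at a cost that is quadratic in the change.

\begin{claim}\label{claim:tilt}
We have $M(t)\le17/(32\rho)$ for all $t\ge0$. For every integer $N\ge1$, there exist $0\le t<t'$ such that, for all $y\in A$,
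\[
M(t)-M(t')=\frac1{8\rho N}\qquad\text{and}\qquad\gap(P^{t'}_y,v^t+\ell_y)\le\frac{8\kappa}{\rho N^2}.
\]
\end{claim}
\begin{proof}
Fix $y\in A$, and write $z^t=v^t+\ell_y$. For $t<t'$, the definitions give
\begin{equation}\label{eq:monotone}
\gap(P^{t'}_y,z^t)+\gap(P^t_y,z^{t'})=(t'-t)\big(T(t)-T(t')\big).
\end{equation}
In particular, $T$ is non-increasing. At $t=0$, all members of $A'\cup G$ are tied, and the gate makes up a fraction $r/(k'+r)\in[1/(2\rho),1/\rho]$ of them. Claim~\ref{claim:leak} then gives
\[
\frac{31}{64\rho}\le T(0)\le\frac1\rho,\qquad M(t)\le\frac1{2\rho}+\xi\le\frac{17}{32\rho}.
\]

Using $P^t_y$ as a candidate at $z^0$ shows that $h(z^0)\ge h(z^t)+tT(t)$. By monotonicity, $h(z^t)\ge\Psi(k')$ and $h(z^0)\le\Psi(k'+r)$. Thus~\eqref{eq:kprime} yields $tT(t)\le\kappa/\rho$, and $T(8\kappa)\le1/(8\rho)$. It follows that
\[
M(0)-M(8\kappa)\ge\frac{31}{128\rho}-\frac1{16\rho}-\frac1{32\rho}\ge\frac1{8\rho}.
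\]

For $i=0,\dots,N$, let $t_i\le8\kappa$ be the first point at which $M$ equals $M(0)-i/(8\rho N)$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^N\sqrt{(t_i-t_{i-1})\big(T(t_{i-1})-T(t_i)\big)}\le\sqrt{8\kappa/\rho}.
\]
One of the products under the square roots is therefore at most $8\kappa/(\rho N^2)$. Take $t=t_{i-1}$ and $t'=t_i$ for that index, and apply~\eqref{eq:monotone}.
\end{proof}

Fix such $t$ and $t'$. Let $Q$ have the rows of $P^{t'}$ on $A$ and the rows of $P^t$ elsewhere. Since crossings are rare, this small modification has a large effect at stationarity.

\begin{claim}\label{claim:balance}
Every stationary distribution $q$ of $Q$ satisfies $|a|+|a'|\ge1/(20N)$.
\end{claim}
\begin{proof}
Let $\chi$ equal $0$ on $A\cup A'$, $1/2$ on $G$, and $1$ on $B\cup B'$. The drift $D=Q\chi-\chi$ has mean zero under $q$. It equals $M(t')$ on $A$ and $-M(t)$ on $B$. It vanishes on $G$, because a gate row gives equal mass to $A$ and $B$, and to $A'$ and $B'$. For $y\in A'$, we have $D(y)\in[0,\xi]$ and $D(\sigma y)=-D(y)$. Hence
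\begin{equation}\label{eq:balance}
q(A)M(t')-q(B)M(t)+\sum_{y\in A'}(q_y-q_{\sigma y})D(y)=0 .
\end{equation}

Let $W$ be the restriction of $Q$ to $A'\times A'$. Its row sums are at most $\xi<1$. Every row of $Q$ indexed outside $A'$ is constant on $A'$. By stationarity, $(q_y)_{y\in A'}$ is therefore a multiple of the non-negative vector $\mathbf 1(I-W)^{-1}$. The same argument on $B'$ shows that $(q_{\sigma y})_{y\in A'}$ is a multiple of the same vector. The differences $q_y-q_{\sigma y}$ thus have a common sign, and the sum in~\eqref{eq:balance} is at most $\xi|a'|$ in absolute value.

Let $b=q(A\cup B)$. Substituting $q(A)=(b+a)/2$ and $q(B)=(b-a)/2$ in~\eqref{eq:balance}, we obtain
\[
\frac b2\cdot\frac1{8\rho N}\le|a|\,\frac{M(t)+M(t')}2+\xi|a'|\le\frac{17}{32\rho}\big(|a|+|a'|\big).
\]
By Claim~\ref{claim:leak}, each state outside $A\cup B$ enters this set with probability at least $31/32$. So $b\ge\frac{31}{32}(1-b)$, that is, $b\ge31/63$. This gives $|a|+|a'|\ge62/(1071N)\ge1/(20N)$.
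\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Take $N=\lfloor s/(20\eps)\rfloor\ge s/(40\eps)$. By Claim~\ref{claim:balance}, $s(|a|+|a'|)\ge\eps$. The rows of $Q$ outside $A$ have zero gap at $v^t$, and Claim~\ref{claim:tilt} bounds the gap of the other rows. Lemma~\ref{lem:mirror} and $1/\rho<64\xi$ now give
\[
\zeta_\Omega(\eps)\le\frac{8\kappa}{\rho N^2}\le512\,\kappa\xi\cdot\frac{1600\,\eps^2}{s^2}\le6\cdot10^7\,\frac{\eta^2\eps^2}{s^5},
\]
since $\kappa\xi=72\eta^2/s^3$.
\end{proof}

\begin{remark}
The hard scores can be taken from a tractable graphical model. Index $G$ by a subcube, and index $A'$ and $B'$ by a union of parallel subcubes of size $r$ inside one of size $2k$. Three coordinates identify the cluster, and $2+2\log_2\rho$ more identify these subcubes. Given these coordinates, membership in $\C$ splits into constraints on single coordinates and on disjoint pairs. Penalizing each violated constraint gives an extension of $v^t$ with treewidth $O(\log(p^2/\eta))$. For a fixed alphabet, the exp oracle then runs in time polynomial in $p$ and $1/\eta$.
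\end{remark}

\section{Future Directions}
We determined, up to constant factors, the best calibration that a symmetric smoother can give the structural hinge loss for the Hamming loss. Two temperatures attain it at essentially the training cost of one.

Three questions remain open. First, Thm.~\ref{thm:lower} uses symmetry, so it does not cover smoothers that depend on the geometry of the outputs, such as regularizers of the marginals. Second, the calibration function is a worst case over approximate minimizers, and a particular algorithm could need fewer samples than it suggests. Third, our smoother relies on the exp oracle. It would be useful to obtain polynomial calibration near the structural hinge loss in models where only the max oracle is tractable.

\appendix
\section{Training and Decoding: Missing Proofs}\label{app}

\begin{proof}[Proof of Prop.~\ref{prop:train}]
(i) At temperature $\tau$, the gradient of the entropy-smoothed loss is an average of vectors $\Phi(x,y')-\Phi(x,y)$, each of norm at most $R$. Its Hessian is their covariance divided by $\tau$. This loss is therefore convex, $R$-Lipschitz and $R^2/\tau$-smooth. The two-temperature loss is a convex combination of the cases $\tau=\mu$ and $\tau=L\ge\mu$.

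(ii) The smoothed objective lies between $F$ and $F+2\mu\log m$.

(iii) We use Cor.~13.8 of \citet{ssbd}. For a convex $R$-Lipschitz loss with risk $\mathcal R$, it states that the empirical minimizer with penalty $\frac\lambda2\|w\|_2^2$ satisfies
\[
\E\,\mathcal R(\widehat w)\le\mathcal R(w)+\frac\lambda2\|w\|_2^2+\frac{4R^2}{\lambda n}\qquad\text{for every }w .
\]
Subtract the Bayes surrogate risk from both sides. Then apply Thm.~\ref{thm:upper} at each input, and Jensen's inequality over the input and the sample.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:decode}]
Let $J$ be the number of copies and $\pi'$ the law of each final state. The contraction in the proof of Thm.~\ref{thm:upper} gives $\TV(\pi',\pi_v)\le\eps/(4L)$. Let $y^*$ minimize $\ell(q,\cdot)$. Each function $\ell(\cdot,\hat y)-\ell(\cdot,y^*)$ takes values in $[-L,L]$, and its empirical mean is non-positive at $\hat y=\tilde y$. Hoeffding's lemma and the maximal inequality for $m$ sub-Gaussian variables yield
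\[
\E\big[\ell(\pi',\tilde y)-\ell(\pi',y^*)\big]\le L\sqrt{2\log m/J}\le\eps/2 .
\]
Replacing $\pi'$ by $q$ adds at most $2L\TV(q,\pi')\le2L\TV(q,\pi_v)+\eps/2$.
\end{proof}

\end{document}
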